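# Streaming and elastic traffic with general flow sizes: second order expansion and insensitive bounds for the area of a busy period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data transfers that arrive as a Poisson process and share a link according to processor sharing. Streaming traffic leaves them the capacity $1+\varepsilon p(X(t))$, where $p$ is bounded and $(X(t))$ is an independent stationary process. This capacity is assumed to stay above the load. For exponential sizes and a Markovian environment, Antunes, Fricker, Guillemin and Robert expanded to second order in $\varepsilon$ the mean area under the occupation process in a busy period. We prove such an expansion for every size distribution with a finite mean, without Markov or mixing assumptions. The second order term is the integral of the correlation of the environment against one non-negative kernel. We also prove that, for every admissible $\varepsilon$, freezing the environment can only increase the mean area. The reduced service rate approximation is a lower bound when $p$ is a monotone function of a birth and death process. When the size distribution has an atom, this lower bound fails at every load for some environment.

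## 1. Introduction

On a link carrying both streaming and data traffic, streaming flows take the bandwidth they need and TCP divides the rest among the data transfers. At the flow level, the transfers form a processor sharing (PS) queue with a random capacity. When the capacity is constant, the mean performance of this queue depends on the size distribution only through its mean. This insensitivity is valuable, because file sizes are far from exponential and may have infinite variance. It is lost when the capacity varies.

Antunes et al. [1] analyzed this system when the variations have a small amplitude $\varepsilon$. Their main theorem expands to second order the mean area swept under the occupation process in a busy period. Together with the expansion of the mean duration [2], it shows that the reduced service rate (RSR) approximation, which replaces the capacity by its mean, is exact at the first order. Sizes are exponential in these papers, a restriction that [1] itself calls unrealistic. Expansions of stationary distributions are given by Fricker et al. [3] for the $M/M/1$ queue and by Altman et al. [4] for countable Markov chains.

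For general sizes, the closest results that we know concern the stationary regime. Delcoigne et al. [5] compared the PS queue with its limits in fast and slow environments by means of stochastic bounds. For doubly stochastic Poisson arrivals, Rolski [6, 7] proved that the mean workload lies between these two limits. Shmalo [8] recently obtained a second order light traffic expansion of this workload under a finite second moment. Under PS with general sizes, however, the workload does not determine the mean number of jobs, and its mean may be infinite.

In this paper, we remove the exponential assumption from the main theorem of [1]. Only a finite mean is required, and the environment need only be stationary (Theorem 1). As in [1], the perturbation is bounded and the capacity stays above the load. Under the same conditions, we prove insensitive bounds on the mean area that do not require $\varepsilon$ to tend to zero (Theorem 2).

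These results answer, for the area, the question raised in [1, Section 3.3] of whether the slow and fast regimes bound the performance. The slow regime always does. The fast regime does for monotone birth and death environments, but not in general (Proposition 6).

The coupling of [1] adds and cancels departures, and relies on the lack of memory. We instead measure time in units of delivered capacity, which moves the perturbation to the arrivals. The key fact is that the mean area caused by one more arrival is an increasing function of the state, bounded by a multiple of the number of jobs whatever their sizes.

Several tools are classical: the branching representation of PS [9, 10], its monotonicity [12], and the perturbation formula for Poisson processes [13, Chapter 19]. For exponential sizes, the cost of an arrival given the residual sizes was computed by Hyytiä et al. [14]. Our upper bound has the form of Rolski's, and its proof adapts the slicing argument behind Lorentz's inequality [15].

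Section 2 presents the model and the two theorems. Section 3 applies them to the mean bit rate and to special cases, and Section 4 concludes. The theorems are proved in the Appendix.

## 2. Model description

Jobs arrive according to a Poisson process with rate $\lambda>0$. Their sizes are independent copies of a variable $S>0$, with $m=\mathbb E(S)<\infty$ and $\rho=\lambda m<1$. The state of the queue is the point measure $\xi=\sum_{i\le n}\delta_{x_i}$ of the residual sizes. Only values $x_i>0$ with $\mathbb P(S\ge x_i)>0$ are considered. We write
$$L(\xi)=n,\qquad I(\xi)=\mathbf 1_{\{\xi\ne0\}},\qquad \langle\xi,f\rangle=\sum_i f(x_i).$$
Let $S^*,S_1^*,S_2^*,\dots$ be independent variables with density $\mathbb P(S>x)/m$, independent of $S$. Put $\sigma_n=\sum_{i\le n}\delta_{S_i^*}$, with $\sigma_0=0$.

**The standard queue.** Following [1], the PS queue with capacity $1$ is called the S-Queue. All queues in this paper are stopped when they first become empty, and then remain in state $0$. Let $(\xi_t)$ be the state of the S-Queue, $P_tf(\xi)=\mathbb E_\xi f(\xi_t)$, and $\nu_t(f)=\mathbb E\,P_tf(\delta_S)$. Two known facts are used, for functions $f\ge0$ with $f(0)=0$.

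First, the invariant law of the unstopped queue is that of $\sigma_N$, where $N$ is independent with $\mathbb P(N=n)=(1-\rho)\rho^n$ [11, Proposition 7.13]. The mean length of a cycle is $1/(\lambda(1-\rho))$, so the cycle formula gives
$$\int_0^\infty\nu_t(f)\,dt=\frac1\lambda\sum_{n\ge1}\rho^n\,\mathbb Ef(\sigma_n).\tag{1}$$

Second, let $\zeta_r$ be the state when the clock $\int_0^t du/L(\xi_u)$ shows $r$, with $\zeta_r=0$ after the busy period. Then $(\zeta_r)$ is the process of residual lifetimes of a branching population, in which each individual gives birth at rate $\lambda$ and newborns have lifetimes distributed as $S$ [9, 10]. With $Z(r)=L(\zeta_r)$ and $Y(r)=\int_0^rZ$, it follows that, for $q\ge0$,
$$\int_0^\infty e^{-qt}P_tf(\xi)\,dt=\int_0^\infty\mathbb E_\xi\big[e^{-qY(r)}Z(r)f(\zeta_r)\big]\,dr.\tag{2}$$

**The perturbed queue.** The environment $(X(t))$ is independent of arrivals and sizes. It is stationary in the usual sense: $X(t)=X(0)\circ\theta_t$ for a measurable, measure preserving semiflow $(\theta_t)$. The P-Queue is the PS queue with capacity
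$$c(t)=1+\varepsilon p(X(t)),\qquad\varepsilon\ge0.$$
Let $c_-$ and $c_+$ be the infimum and the supremum of $1+\varepsilon p$. We assume throughout that
$$p\text{ is measurable and bounded }\ (H_1),\qquad\qquad c_->\rho\ \ (H_2).$$
The model of [1] is obtained by taking $S$ exponential with parameter $\mu$ and replacing $p$ by $p/\mu$. We set
$$\bar p=\mathbb E\,p(X(0)),\qquad \bar c=1+\varepsilon\bar p,\qquad C_p(t)=\mathbb E[p(X(0))p(X(t))]-\bar p^{\,2}.$$
The function $C_p$ is continuous, since the semiflow is measurable.

The P-Queue starts with one job of size $S$. Let $\widetilde L^\varepsilon(t)$ be its number of jobs, $\widetilde B^\varepsilon$ the duration of its busy period, and
$$\widetilde{\mathcal A}^\varepsilon=\int_0^{\widetilde B^\varepsilon}\widetilde L^\varepsilon(t)\,dt .$$
By (1), for a constant capacity $x>\rho$ the mean area and the mean duration are
$$a(x)=\frac{mx}{(x-\rho)^2},\qquad b(x)=\frac m{x-\rho}.$$

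**The kernel.** Let $W(r)=\sum_{n\ge0}\rho^n\,\mathbb P(S_1^*+\dots+S_n^*\le r)$, which vanishes for $r<0$, and let
$$\chi(x)=1+2\int_0^\infty\big(W(r)-W(r-x)\big)W'(r)\,dr .$$
On $[0,\infty)$, the function $W$ is absolutely continuous, increases from $1$ to $1/(1-\rho)$, and satisfies $W(r)=1+\rho\,\mathbb EW(r-S^*)$. Hence $\chi$ is continuous and non-decreasing, and the substitution $w=W(r)$ gives
$$1\le\chi\le\frac1{(1-\rho)^2},\qquad \mathbb E\chi(S^*)=1+\frac2\rho\int_1^{1/(1-\rho)}\big(1-(1-\rho)w\big)dw=\frac1{1-\rho}.\tag{3}$$
Finally, define
$$\psi(\xi)=\frac{\rho\,I(\xi)}{(1-\rho)^2}+\langle\xi,\chi\rangle,\qquad 
\kappa(t)=\sum_{n\ge0}\rho^n\,\mathbb E\big[P_t\psi(\sigma_n+\delta_S)-P_t\psi(\sigma_n)\big].\tag{4}$$
The kernel $\kappa$ depends only on the S-Queue. Its Laplace transform is given in Proposition 5.

**Theorem 1.** *For every size distribution with a finite mean and $\rho<1$,*
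$$\kappa\ge0,\qquad\int_0^\infty\kappa(t)\,dt=\frac{m(1+2\rho)}{(1-\rho)^4}.\tag{5}$$
*For every stationary environment and every bounded $p$, as $\varepsilon\to0$,*
$$\mathbb E(\widetilde{\mathcal A}^\varepsilon)=\frac m{(1-\rho)^2}-\varepsilon\,\bar p\,\frac{m(1+\rho)}{(1-\rho)^3}+\varepsilon^2\int_0^\infty\kappa(t)\,\mathbb E[p(X(0))p(X(t))]\,dt+o(\varepsilon^2).\tag{6}$$

Since $\int\kappa=a''(1)/2$, an equivalent form is
$$\mathbb E(\widetilde{\mathcal A}^\varepsilon)=a(\bar c)+\varepsilon^2\int_0^\infty\kappa(t)C_p(t)\,dt+o(\varepsilon^2),\tag{7}$$
where $a(\bar c)$ is the RSR approximation. The next result is not asymptotic.

**Theorem 2.** *Under $(H_1)$ and $(H_2)$, the following hold for every size distribution with a finite mean.*

(i) *For every stationary environment, $\mathbb E(\widetilde{\mathcal A}^\varepsilon)\le\mathbb E\,a(c(0))$.*

(ii) *For every stationary environment,*
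$$\big|\mathbb E(\widetilde{\mathcal A}^\varepsilon)-a(\bar c)\big|\le\tfrac14\,a''(c_-)\,(c_+-c_-)\,\mathbb E|c(0)-\bar c| .$$

(iii) *If $(X(t))$ is a stationary ergodic birth and death process and $p$ is monotone, then $\mathbb E(\widetilde{\mathcal A}^\varepsilon)\ge a(\bar c)$.*

Equality holds in (i) for the frozen environment $X(t)\equiv X(0)$, so this is the best bound in terms of the law of $c(0)$. By (ii), the RSR error is $O(\varepsilon^2)$ with a constant depending only on $m$, $\rho$ and $\sup|p|$. Part (iii) covers the case where $X(t)$ is the number of streaming flows in a Markovian Erlang or Engset model.

## 3. Applications

In [1], the mean bit rate of a transfer is measured by the ratio $d_\varepsilon=\mathbb E(\widetilde B^\varepsilon)/\mathbb E(\widetilde{\mathcal A}^\varepsilon)$. Its RSR approximation is $\hat d=b(\bar c)/a(\bar c)=1-\rho/\bar c$. Define $\kappa_B$ as in (4), with $\psi$ replaced by $I/(1-\rho)$, and put $\kappa_d=(1-\rho)\kappa-\kappa_B$.

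**Proposition 3.** *Under the assumptions of Theorem 1, $\kappa_B\ge0$, $\int\kappa_B=m/(1-\rho)^3$, and*
$$\mathbb E(\widetilde B^\varepsilon)=b(\bar c)+\varepsilon^2\int_0^\infty\kappa_B(t)C_p(t)\,dt+o(\varepsilon^2).\tag{8}$$
*Consequently,*
$$\Psi:=\lim_{\varepsilon\to0}\frac{d_\varepsilon-\hat d}{\varepsilon^2}=-\frac{(1-\rho)^2}m\int_0^\infty\kappa_d(t)C_p(t)\,dt.\tag{9}$$

The assertions on the duration are proved at the end of Section A.3, and (9) follows by dividing (8) by (7).

### 3.1 Exponential sizes

In [1], the sign of $\Psi$ is obtained only in special cases, and perturbations that change sign are left open. Let $B$ be the busy period of the S-Queue.

**Proposition 4.** *If $S$ is exponential with parameter $\mu$ and $\gamma=\mu-\lambda$, then*
$$(1-\rho)\kappa(t)=\lambda\,\mathbb E(B-t)_++\frac{\gamma^2}2\,\mathbb E\big[(B-t)_+^2\big],\qquad\kappa_B(t)=\mu\,\mathbb E(B-t)_+.\tag{10}$$
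*Moreover, for every stationary environment and every bounded $p$ with $C_p(0)>0$,*
$$-\frac{2\rho}{1-\rho}\,C_p(0)\le\Psi<0.\tag{11}$$

*Proof.* Here $\sigma_n+\delta_S$ has the law of $\sigma_{n+1}$. By (1),
$$\kappa(t)=\frac{1-\rho}\rho\sum_{n\ge1}\rho^n\,\mathbb EP_t\psi(\sigma_n)=\gamma\int_t^\infty\nu_u(\psi)\,du,$$
and likewise for $\kappa_B$. Given the number of jobs, the residual sizes are independent exponential variables. So (3) yields
$$\nu_u(\psi)=\frac{\rho\,\mathbb P(B>u)}{(1-\rho)^2}+\frac{\nu_u(L)}{1-\rho}.$$
Optional stopping gives $\nu_u(L)=1-\gamma\,\mathbb E(B\wedge u)=\gamma\,\mathbb E(B-u)_+$, and (10) follows.

The variable $B$ is a mixture of exponentials: $\mathbb P(B>t)=\int e^{-xt}\pi(dx)$, where $\pi$ is a probability with a density and compact support in $(0,\infty)$ [17]. Therefore
$$\kappa_d(t)=\gamma\int\frac{e^{-xt}}x\Big(\frac\gamma x-1\Big)\pi(dx).$$
The measure $(\gamma/x-1)\pi(dx)$ has total mass $\gamma\,\mathbb E(B)-1=0$. It is positive to the left of $\gamma$ and negative to the right. It thus gives a positive integral to every strictly decreasing function.

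Applying this to $e^{-xt}/x$ and to $1/(x^2+\omega^2)$ shows that $\kappa_d$ and its cosine transform are positive. By Bochner's theorem and the inequality $C_p\le C_p(0)$,
$$0<\int\kappa_dC_p\le C_p(0)\int\kappa_d=\frac{2m\rho\,C_p(0)}{(1-\rho)^3}.$$
Relation (9) completes the proof. ∎

In the notation of [1], formula (10) says that the entire second order coefficient of the area is $-a_+$ with $p$ in place of $p^+$. The end points of (11) are the limits of $\Psi$ for slow environments and for fast mixing ones. They differ from the values printed in [1, Proposition 4], which do not vanish for a non-zero constant $p$, although $d_\varepsilon=\hat d$ in that case.

### 3.2 Exponential correlations

We return to general sizes. When $C_p$ is a mixture of decreasing exponentials, as it is for a reversible Markov environment, the coefficient in (7) is determined by the Laplace transform of $\kappa$. This transform reduces to a linear equation, as does that of the sojourn time in Yashkov's analysis [16].

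**Proposition 5.** *Let $q>0$ and $y,z\ge0$. Put $\Lambda(-x)=e^{-y-z\chi(x)}$ for $x>0$, and let $\Lambda$ be on $[0,\infty)$ the absolutely continuous solution of*
$$\Lambda'(r)=(q+\lambda)\Lambda(r)-\lambda\,\mathbb E\Lambda(r-S),\qquad\Lambda(0)=1 .$$
*Then*
$$\int_0^\infty e^{-qt}\kappa(t)\,dt=\int_0^\infty\Big(\partial_y\partial_z-\frac\rho{(1-\rho)^2}\partial_y\Big)\frac{\mathbb E\Lambda(r-S)-\Lambda(r)}{\Lambda(r)-\rho\,\mathbb E\Lambda(r-S^*)}\bigg|_{y=z=0}dr.$$

*Proof.* Let $T_r=\exp(-qY(r)-yZ(r)-z\langle\zeta_r,\chi\rangle)$, $e_x(r)=\mathbb E_{\delta_x}T_r$ and $\bar e=\mathbb E\,e_S$. The ancestor has children at the points of a Poisson process, so
$$e_x(r)=\exp\Big(-\big(y+z\chi(x-r)\big)\mathbf 1_{\{x>r\}}-\int_0^{x\wedge r}\big(q+\lambda-\lambda\bar e(r-v)\big)dv\Big).$$
With $\Lambda(r)=\exp\int_0^r(q+\lambda-\lambda\bar e)$ for $r\ge0$, this reads $e_x(r)=\Lambda(r-x)/\Lambda(r)$. Averaging over $x$ gives the stated equation, whose solution is unique by Gronwall's lemma.

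Families are independent, so
$$\sum_{n\ge0}\rho^n\,\mathbb E\big[\mathbb E_{\sigma_n+\delta_S}T_r-\mathbb E_{\sigma_n}T_r\big]=\frac{\bar e(r)-1}{1-\rho\,\mathbb E\,e_{S^*}(r)},$$
which is the fraction in the statement. At $y=z=0$, the differential operator turns $T_r$ into $e^{-qY(r)}Z(r)\psi(\zeta_r)$. It may be applied termwise: $Z$ is dominated by a Yule process, so $\mathbb E Z(r)^2=O(n^2)$ for $n$ ancestors.

Now integrate in $r$ and use (2). The two resulting series converge separately, since $P_t\psi$ is at most a constant times $L+\lambda t$. ∎

### 3.3 Fast and slow environments

For the environment $(X(\alpha t))$, the coefficient in (7) is $\Delta(\alpha)=\int\kappa(t)C_p(\alpha t)\,dt$. By (5) and dominated convergence,
$$|\Delta(\alpha)|\le\Delta(0+)=\frac{m(1+2\rho)}{(1-\rho)^4}\,C_p(0),$$
and $\Delta(\infty)=0$ if $C_p$ vanishes at infinity. If $C_p$ is non-negative and non-increasing, then so is $\Delta$. This applies to every reversible Markov environment and every bounded $p$. In other environments, variability can reduce the mean area.

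**Proposition 6.** *Assume that $S$ has an atom. For every $\rho\in(0,1)$, there are an ergodic diffusion $(X(t))$ on the circle and a bounded $p$ such that $\mathbb E(\widetilde{\mathcal A}^\varepsilon)<a(\bar c)$ for all small $\varepsilon>0$.*

*Proof.* By (1),
$$\kappa(t)=\sum_{n\ge0}\rho^n\,\mathbb EP_t\psi(\sigma_n+\delta_S)-\lambda\int_t^\infty\nu_u(\psi)\,du,$$
and the last term is continuous. The paths $t\mapsto\psi(\xi_t)$ are right continuous with left limits, and they jump upwards only at arrivals. They are bounded by a constant times the number of initial jobs and arrivals. By dominated convergence, $\kappa$ is right continuous with left limits.

Let $x_0$ be an atom of $S$. Almost surely there is no arrival at time $x_0$, so the jump of $\psi(\xi_t)$ at $x_0$ is non-positive. In the term $n=0$, this jump is at most $-1$ when $S=x_0$ and no job arrives in $[0,x_0]$. Hence
$$\kappa(x_0)-\kappa(x_0-)\le-\mathbb P(S=x_0)e^{-\lambda x_0}<0 .$$

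An integrable function that is continuous at $0$ and has a non-negative Fourier transform has an integrable transform, and so coincides almost everywhere with a continuous function [18, Chapter I, Corollary 1.26]. The function $\kappa(|t|)$ is integrable and continuous at $0$, but it has a jump. Therefore $\int_0^\infty\kappa(t)\cos(\omega t)\,dt<0$ for some $\omega$.

Take $p=\cos$ and $X(t)=X(0)+\omega t+\sqrt{2\beta}\,w(t)$ modulo $2\pi$, where $X(0)$ is uniform and $w$ is an independent Brownian motion. Then $C_p(t)=\frac12e^{-\beta t}\cos(\omega t)$, and the coefficient in (7) is negative for small $\beta>0$. ∎

Oscillating covariances are used in [8] for a related purpose. For exponential sizes, (10) shows that $\kappa$ is a positive mixture of exponentials, so $\int\kappa C_p\ge0$ in every environment. The second order term is thus sensitive to the size distribution, even in its sign.

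## 4. Conclusion

The second order expansion of the mean area holds for all size distributions with a finite mean. Its first order term and the mass of its kernel are insensitive, while the shape of the kernel is not. As long as the capacity stays above the load, the frozen environment is the worst case for the mean area.

We have given no rate for the remainder in (6), and temporary overload is excluded by $(H_2)$. The bounds (11) on the bit rate are proved only for exponential sizes and at the second order.

## Appendix: Proofs of Theorems 1 and 2

### A.1 An exact perturbation formula

Fix $s^*\in(1,1/\rho)$ with $s^*\ge1/c_-$. The same $s^*$ works for all smaller $\varepsilon$. The letter $K$ denotes finite constants depending only on $\lambda$, $m$ and $s^*$.

A *profile* is a measurable function $g:\mathbb R_+\to[0,s^*]$. Let $P^g_{u,t}$ be the transition operators of the stopped PS queue with capacity $1$ and arrival rate $\lambda g(t)$, and let $\nu_t^g(f)=\mathbb EP^g_{0,t}f(\delta_S)$. Define
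$$Df(\xi)=I(\xi)\big(\mathbb Ef(\xi+\delta_S)-f(\xi)\big),$$
$$V_u^g=\int_u^\infty g(t)P^g_{u,t}L\,dt,\qquad\Phi(g)=\mathbb EV_0^g(\delta_S),\qquad\psi_u^g=L+\lambda DV_u^g .$$
A number $s\in(0,s^*]$ is identified with a constant profile, and we then write $V^s$ and $\psi_s$. Formulas (1)–(3) apply with $\lambda s$ in place of $\lambda$, and the corresponding functions are denoted by $W_s$ and $\chi_s$. In particular,
$$\Phi(s)=\frac{ms}{(1-\rho s)^2}=a(1/s).$$

Let $\tau$ be the inverse of $\Gamma(t)=\int_0^tc$. Put $h(u)=1/c(\tau(u))$, so that $\tau(u)=\int_0^uh$. Let $\mathbb Q$ be the probability with density $c(0)/\bar c$ with respect to $\mathbb P$.

**Lemma 7.** *Under $\mathbb Q$, every $h(u)$ has the law of $h(0)$, with mean $1/\bar c$. Moreover,*
$$\mathbb E(\widetilde{\mathcal A}^\varepsilon)=\mathbb E\,\Phi(h)=\bar c\;\mathbb E_{\mathbb Q}[h(0)\Phi(h)].$$

*Proof.* Condition on the environment. In the clock $u=\Gamma(t)$, the capacity is $1$, arrivals are Poisson with rate $\lambda h(u)$, and $dt=h(u)\,du$. The conditional mean area is therefore $\Phi(h)$. The second equality and the value of the mean follow from $c(0)h(0)=1$.

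Since $h(u)\circ\theta_t=h(u+\Gamma(t))$, for bounded $f$ we have
$$T\,\mathbb E[c(0)f(h(u))]=\mathbb E\int_0^Tc(t)f\big(h(u+\Gamma(t))\big)dt=\mathbb E\int_u^{u+\Gamma(T)}f(h(v))\,dv .$$
The right side differs from its value at $u=0$ by at most $2u\sup|f|$. Divide by $T$ and let $T\to\infty$. ∎

Write $\xi\preceq\xi'$ if the jobs of $\xi$ can be matched with distinct jobs of $\xi'$ whose residual sizes are at least as large. A function of the state is called *increasing* if it is non-decreasing for this order. Such a function satisfies $Df\ge0$.

**Lemma 8.** *If $f\ge0$ is increasing, then $P^g_{u,t}f(\xi)$ is increasing in $\xi$ and non-decreasing in $g$.*

*Proof.* Start two queues from ordered states, and let the second receive all the arrivals of the first and possibly others. Match the common arrivals. While the order holds, the first queue has no more jobs than the second, so each of its jobs is served at least as fast as its partner. A partner therefore cannot leave first, and the order is preserved up to and including the next event. There are finitely many events in $[u,t]$. Once the first queue is empty, the order is trivial. ∎

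**Lemma 9.** *If $|f|\le KL$ and $g,g'$ are profiles, then*
$$P^{g'}_{u,t}f-P^g_{u,t}f=\lambda\int_u^t(g'-g)(v)\,P^{g'}_{u,v}DP^g_{v,t}f\,dv.$$

*Proof.* Take three independent Poisson processes of arrivals marked by their sizes, with rates $\lambda(g\wedge g')$, $\lambda(g'-g)_+$ and $\lambda(g-g')_+$. Let $H(v)$ be the value of $f$ at time $t$ when the queue receives the first process, the points of the second in $(u,v]$, and the points of the third in $(v,t]$. The left side of the identity is $\mathbb E[H(t)-H(u)]$.

The function $H$ is a step function. At a point of the second process, its jump is the change caused by inserting that arrival. At a point of the third, it is minus that change. The sum of the absolute jumps is integrable, because $|H|$ is at most $K$ times the number of initial jobs and points.

By the Mecke formula [13, Theorem 4.1], the expected sum over the points of a Poisson process is the integral, against its intensity, of the expected term for one inserted point. For a point inserted at $v$, the other arrivals have rate $\lambda g'$ before $v$ and $\lambda g$ after $v$. The expected change is thus $P^{g'}_{u,v}DP^g_{v,t}f$. The factor $I$ in $D$ accounts for the fact that a stopped queue ignores the arrival. ∎

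The next lemma is the reason why no moment beyond the mean is needed.

**Lemma 10.** *For $s,z\in(0,s^*]$, the function $V^s$ is finite and*
$$\psi_s(\xi)=\lambda\Phi(s)I(\xi)+\langle\xi,\chi_s\rangle .\tag{12}$$
*In particular $\psi_1=\psi$, the function $\psi_s$ is increasing, and $\psi_s\le KL$. Furthermore,*
$$\int_0^\infty\nu_t^z(\psi_s)\,dt=\frac{m(1-\rho^2sz)}{(1-\rho s)^2(1-\rho z)^2}=\frac{\Phi(z)-\Phi(s)}{z-s},\tag{13}$$
*where the quotient means $\Phi'(s)$ if $z=s$. Finally, $U=\int_0^\infty P_t\psi\,dt$ satisfies $0\le DU\le KL$.*

*Proof.* By (2), $V^s(\xi)=s\int_0^\infty\mathbb E_\xi[Z(r)^2]\,dr$. Lemma 8 gives $V^s(\delta_x)\,\mathbb P(S\ge x)\le\Phi(s)$, and the Cauchy–Schwarz inequality gives $V^s(\xi)\le L(\xi)\sum_iV^s(\delta_{x_i})$. So $V^s$ is finite.

Let $M_x(r)=\mathbb E_{\delta_x}Z(r)$ and $M=\mathbb EM_S$. Put $w(r)=1+\lambda s\int_0^rM$ for $r\ge0$, and $w(r)=0$ for $r<0$. Decomposing according to the children of the ancestor,
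$$M_x(r)=\mathbf 1_{\{r<x\}}+\lambda s\int_0^{x\wedge r}M(r-v)\,dv=w(r)-w(r-x).$$
Averaging over $x$ and integrating in $r$ gives the renewal equation $w(r)=1+\rho s\,\mathbb Ew(r-S^*)$ for $r\ge0$. Hence $w=W_s$.

An additional job starts an independent family. For $\xi\ne0$, expanding the square therefore yields
$$DV^s(\xi)=\Phi(s)+2s\sum_i\int_0^\infty M_{x_i}(r)M(r)\,dr .$$
Since $\lambda sM=W_s'$, this is (12). By (1) and (3), the integral in (13) equals
$$\frac{\rho s}{(1-\rho s)^2}\cdot\frac m{1-\rho z}+\frac1{1-\rho s}\cdot\frac m{(1-\rho z)^2},$$
which simplifies to the stated values.

Lastly, $U\le KV^1$ is finite, and $U(\xi)=\int_0^\infty\mathbb E_\xi[\lambda\Phi(1)Z(r)+Z(r)\langle\zeta_r,\chi\rangle]\,dr$. Adding a family of size $Z'$ increases the quantity in brackets by a non-negative amount, which is at most
$$\lambda\Phi(1)Z'+(2ZZ'+Z'^2)\sup\chi\le K\big((Z+Z')^2-Z^2\big).$$
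Thus $0\le DU\le K\,DV^1\le KL$. ∎

**Proposition 11.** *If $g\le s$, then $0\le\psi_u^g\le\psi_s$ for all $u$. For all profiles $g$ and $g'$,*
$$\Phi(g')-\Phi(g)=\int_0^\infty(g'-g)(v)\,\nu_v^{g'}(\psi_v^g)\,dv.\tag{14}$$

*Proof.* By Lemma 8, $V_u^g\le V^{s^*}$ and $DP^g_{v,t}L\ge0$. Write
$$g'(t)P^{g'}_{u,t}L-g(t)P^g_{u,t}L=(g'-g)(t)P^{g'}_{u,t}L+g(t)\big(P^{g'}_{u,t}L-P^g_{u,t}L\big),$$
apply Lemma 9, and integrate in $t$. This gives
$$V_u^{g'}-V_u^g=\int_u^\infty(g'-g)(v)\,P^{g'}_{u,v}\psi_v^g\,dv,\tag{15}$$
provided that Fubini's theorem applies. It does whenever $\psi_v^g\le KL$ for all $v$, because $\int_u^\infty P^{g'}_{u,v}L\,dv\le V^{s^*}/s^*$.

By Lemma 10, this condition holds for constant profiles. Hence, for every profile $g$,
$$V^s-V_u^g=\int_u^\infty(s-g(v))\,P^g_{u,v}\psi_s\,dv .$$
If $g\le s$, the right side is an increasing function of the state, by Lemmas 8 and 10. So $D(V^s-V_u^g)\ge0$, that is, $\psi_u^g\le\psi_s$.

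Taking $s=s^*$ shows that $\psi_u^g\le KL$ for every profile. Therefore (15) always holds, and (14) follows by averaging over the initial job. ∎

### A.2 First order term

Put $p_0(u)=p(X(u))$ and $p_\varepsilon(u)=p_0(\tau(u))h(u)$, so that $h=1-\varepsilon p_\varepsilon$. For $u<v$, let
$$k^g(u,v)=\lambda\,\nu_u^g(DP_{v-u}\psi)\ge0 .$$
By Lemmas 8 and 10, for every profile $g$,
$$\iint_{u<v}k^g(u,v)\,du\,dv=\lambda\int_0^\infty\nu_u^g(DU)\,du\le K\int_0^\infty\nu_u^{s^*}(L)\,du<\infty.\tag{16}$$
Apply (14) with $g=1$ and $g'=h$, and then Lemma 9 to $\nu_v^h(\psi)-\nu_v(\psi)$. We obtain
$$\Phi(h)=\Phi(1)-\varepsilon\int_0^\infty p_\varepsilon(v)\nu_v(\psi)\,dv+\varepsilon^2\iint_{u<v}p_\varepsilon(u)p_\varepsilon(v)k^h(u,v)\,du\,dv .$$

For $\varepsilon>0$, the variable $p_\varepsilon(v)$ is a function of $h(v)$. Lemma 7 then gives $\mathbb E[c(0)p_\varepsilon(v)]=\mathbb E[c(0)p_\varepsilon(0)]=\bar p$, that is,
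$$\mathbb E\,p_\varepsilon(v)=\bar p-\varepsilon\,\mathbb E[p_0(0)p_\varepsilon(v)].$$
Using (13), we reach the exact identity
$$\mathbb E(\widetilde{\mathcal A}^\varepsilon)=\Phi(1)-\varepsilon\bar p\,\Phi'(1)+\varepsilon^2\,\mathbb E(R_\varepsilon),\tag{17}$$
where
$$R_\varepsilon=\int_0^\infty p_0(0)p_\varepsilon(v)\nu_v(\psi)\,dv+\iint_{u<v}p_\varepsilon(u)p_\varepsilon(v)k^h(u,v)\,du\,dv .$$
By (13) and (16), $|R_\varepsilon|\le K\sup p^2$. Since $\Phi'(1)=m(1+\rho)/(1-\rho)^3$, the first two terms of (6) are established.

### A.3 Second order term

Let $R_0$ be defined as $R_\varepsilon$, with $p_0$ and $k^1$ in place of $p_\varepsilon$ and $k^h$.

**Lemma 12.** *For each path of the environment, $R_\varepsilon\to R_0$ as $\varepsilon\to0$.*

*Proof.* Note that $h\to1$ uniformly. For $T>0$ and a continuous function $\varphi$,
$$\int_0^T|(p_0-\varphi)(\tau(u))|\,h(u)\,du\le\int_0^{s^*T}|p_0-\varphi|,$$
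and $(\varphi\circ\tau)h\to\varphi$ uniformly on $[0,T]$. By density of the continuous functions, $p_\varepsilon\to p_0$ in $L^1[0,T]$. The functions $p_\varepsilon$ are uniformly bounded, and $\nu_v(\psi)$ and $k^1$ are integrable. It therefore remains to prove that $k^h\to k^1$ in $L^1$.

Let $|\nu_u^h-\nu_u|$ be the total variation measure. Since $DP_t\psi\ge0$,
$$\int_u^\infty|k^h-k^1|(u,v)\,dv\le\lambda\,|\nu_u^h-\nu_u|(DU)\le K\,|\nu_u^h-\nu_u|(L).\tag{18}$$
Construct both queues from the same initial job by thinning one Poisson process with rate $\lambda s^*$, which has $N(u)$ points in $[0,u]$. Each queue holds at most $1+N(u)$ jobs at time $u$. The two queues coincide up to that time outside an event of probability at most $\lambda u\sup|h-1|$.

By the Cauchy–Schwarz inequality, the right side of (18) thus tends to $0$ for each $u$. It is bounded by the integrable function $2K\nu_u^{s^*}(L)$, and dominated convergence applies. ∎

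*Proof of Theorem 1.* Formula (1), applied to $f=DP_t\psi$, shows that
$$\nu_t(\psi)+\int_0^\infty k^1(u,u+t)\,du=\kappa(t).$$
So $\kappa$ is non-negative and integrable. By Lemma 12, bounded convergence and stationarity,
$$\lim_{\varepsilon\to0}\mathbb E(R_\varepsilon)=\mathbb E(R_0)=\int_0^\infty\kappa(t)\,\mathbb E[p(X(0))p(X(t))]\,dt .$$
With (17), this proves (6). For $p\equiv1$, the left side of (6) is $a(1+\varepsilon)$. Hence $\int\kappa=a''(1)/2$, which is (5). ∎

*Proof of Proposition 3.* Replace $L$ by $I$ in the definitions of $V_u^g$ and $\psi_u^g$. Then $\mathbb E(\widetilde B^\varepsilon)=\mathbb E\Phi(h)$. The mean time needed to empty a workload $x$ is $x/(1-\rho s)$, so
$$V^s(\xi)=\frac{s\sum_ix_i}{1-\rho s},\qquad\Phi(s)=b(1/s),\qquad\psi_s=\frac I{1-\rho s},\qquad DU=\frac{m\,I}{(1-\rho)^2}.$$
Thus $\psi_s$ is increasing, both $\psi_s$ and $DU$ are at most $KL$, and $\int\nu_t(\psi_1)\,dt=\Phi'(1)$. Together with the finiteness of $V^s$, these are the only consequences of Lemma 10 used above. The same proof therefore gives the expansion of $\mathbb E(\widetilde B^\varepsilon)$ with the kernel $\kappa_B\ge0$. Taking $p\equiv1$ gives $\int\kappa_B=b''(1)/2$, and (8) follows. ∎

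### A.4 Proof of Theorem 2

**Part (i).** Let $h_s=h\wedge s$, and take $0\le z<s\le s^*$. Since $h_z\le h_s\le s$, Proposition 11 and Lemma 8 give
$$\Phi(h_s)-\Phi(h_z)=\int_0^\infty(h_s-h_z)(v)\,\nu_v^{h_s}(\psi_v^{h_z})\,dv\le\int_0^\infty(h_s-h_z)(v)\,\nu_v^s(\psi_s)\,dv .$$
As $\Phi(h_s)\le\Phi(s)$ and $h_z(0)\le s$, it follows that
$$h_s(0)\Phi(h_s)-h_z(0)\Phi(h_z)\le(h_s-h_z)(0)\,\Phi(s)+s\int_0^\infty(h_s-h_z)(v)\,\nu_v^s(\psi_s)\,dv .$$

The weights $\nu_v^s(\psi_s)$ are deterministic, and their integral is $\Phi'(s)$ by (13). By Lemma 7, $\mathbb E_{\mathbb Q}(h_s-h_z)(v)=\int_z^s\mathbb Q(h(0)>y)\,dy$ for every $v$. Therefore
$$\mathbb E_{\mathbb Q}[h_s(0)\Phi(h_s)]-\mathbb E_{\mathbb Q}[h_z(0)\Phi(h_z)]\le\big(\Phi(s)+s\Phi'(s)\big)\int_z^s\mathbb Q(h(0)>y)\,dy .$$
Sum over a partition of $[0,s^*]$ and let its mesh tend to $0$. This gives
$$\mathbb E_{\mathbb Q}[h(0)\Phi(h)]\le\int_0^{s^*}(y\Phi(y))'\,\mathbb Q(h(0)>y)\,dy=\mathbb E_{\mathbb Q}[h(0)\,a(c(0))].$$
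Multiplying by $\bar c$ and using Lemma 7 proves (i).

**Part (ii).** Let $s=1/\bar c$ and $H_v=h(0)\,\nu_v^h(\psi_s)$. By (14) and Lemma 7,
$$\mathbb E(\widetilde{\mathcal A}^\varepsilon)-a(\bar c)=\bar c\int_0^\infty\mathbb E_{\mathbb Q}[(h(v)-s)H_v]\,dv,\tag{19}$$
and $h(v)-s$ is centered under $\mathbb Q$.

By Lemma 8, $H_v$ lies between the values of $z\,\nu_v^z(\psi_s)$ at $z=1/c_+$ and $z=1/c_-$. Let $\ell(v)$ be the length of this deterministic interval. Subtracting its midpoint from $H_v$ shows that the absolute value of (19) is at most
$$\frac{\bar c}2\,\mathbb E_{\mathbb Q}|h(0)-s|\int_0^\infty\ell(v)\,dv=\frac{\mathbb E|c(0)-\bar c|}{2\bar c}\int_0^\infty\ell(v)\,dv .$$
For $z=1/x$, formula (13) gives $\int_0^\infty z\,\nu_v^z(\psi_s)\,dv=-\bar c\,J(x)$, where
$$J(x)=\frac{a(x)-a(\bar c)}{x-\bar c}=\int_0^1a'\big(\bar c+y(x-\bar c)\big)dy .$$
The function $a''$ is positive and decreasing, so $J'\le a''(c_-)/2$ on $[c_-,c_+]$. Hence
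$$\int_0^\infty\ell(v)\,dv=\bar c\,\big(J(c_+)-J(c_-)\big)\le\tfrac12\,\bar c\,(c_+-c_-)\,a''(c_-),$$
and (ii) follows.

**Part (iii).** The process $\widehat X(u)=X(\tau(u))$ is a birth and death process, whose rates in state $j$ are those of $X$ divided by $1+\varepsilon p(j)$. Under $\mathbb Q$, its initial law is proportional to $(1+\varepsilon p(j))\,\mathbb P(X(0)=j)$ and satisfies the detailed balance equations. So $\widehat X$ is stationary and reversible under $\mathbb Q$.

Given $\widehat X(v)=j$, the reversed path on $[0,v]$ is therefore a copy of $\widehat X$ started from $j$. Two copies with different initial states can be kept ordered, by letting them move independently until they meet and together afterwards.

By Lemma 8, $H_v$ is a non-decreasing functional of $(h(u),\,u\le v)$, and $h(u)$ is a monotone function of $\widehat X(u)$. Consequently, $\mathbb E_{\mathbb Q}[H_v\mid\widehat X(v)]$ and $h(v)$ are monotone functions of $\widehat X(v)$ in the same direction. By Chebyshev's covariance inequality, the integrand in (19) is non-negative. This proves (iii). ∎

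## References

[1] N. Antunes, C. Fricker, F. Guillemin, Ph. Robert, Integration of streaming services and TCP data transmission in the Internet, arXiv:cs/0601016.

[2] N. Antunes, C. Fricker, F. Guillemin, Ph. Robert, Perturbation analysis of a variable M/M/1 queue: a probabilistic approach, *Adv. Appl. Probab.* 38 (2006); arXiv:cs/0601015.

[3] C. Fricker, F. Guillemin, Ph. Robert, Perturbation analysis of an M/M/1 queue in a diffusion random environment, *Queueing Syst.* 61 (2009); arXiv:0812.2543.

[4] E. Altman, K. Avrachenkov, R. Núñez-Queija, Perturbation analysis for denumerable Markov chains with application to queueing models, *Adv. Appl. Probab.* 36 (2004).

[5] F. Delcoigne, A. Proutière, G. Régnié, Modeling integration of streaming and data traffic, *Perform. Eval.* 55 (2004), 185–209.

[6] T. Rolski, Queues with non-stationary input stream: Ross's conjecture, *Adv. Appl. Probab.* 13 (1981).

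[7] T. Rolski, Upper bounds for single server queues with doubly stochastic Poisson arrivals, *Math. Oper. Res.* 11 (1986).

[8] Y. Shmalo, Finite-state counterexamples to Ross's second queueing conjecture, arXiv:2609.25084 (2026).

[9] S. Grishechkin, On a relationship between processor-sharing queues and Crump–Mode–Jagers branching processes, *Adv. Appl. Probab.* 24 (1992).

[10] A. Lambert, F. Simatos, B. Zwart, Scaling limits via excursion theory: interplay between Crump–Mode–Jagers branching processes and processor-sharing queues, *Ann. Appl. Probab.* 23 (2013); arXiv:1102.5620.

[11] Ph. Robert, *Stochastic Networks and Queues*, Springer, 2003.

[12] T. Bonald, A. Proutière, On stochastic bounds for monotonic processor sharing networks, *Queueing Syst.* 47 (2004).

[13] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[14] E. Hyytiä, J. Virtamo, S. Aalto, A. Penttinen, M/M/1-PS queue and size-aware task assignment, *Perform. Eval.* 68 (2011).

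[15] G. G. Lorentz, An inequality for rearrangements, *Amer. Math. Monthly* 60 (1953).

[16] S. F. Yashkov, A derivation of response time distribution for a M/G/1 processor-sharing queue, *Problems Control Inform. Theory* 12 (1983).

[17] J. Abate, W. Whitt, Simple spectral representations for the M/M/1 queue, *Queueing Syst.* 3 (1988).

[18] E. M. Stein, G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press, 1971.
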